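# A Convexity Proof of Asymptotic Normality for Multivariate Rank and Generalized Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Salman and McKean (2013) stated normal limit laws for transformation-retransformation R and GR regression estimators based on Tyler's scatter matrix. We treat both estimators, and their median intercepts, by a single convexity argument that uses neither contiguity nor any earlier limit theorem for rank estimators. For the slopes of the R estimator with Lipschitz scores, and of the GR estimator with bounded weights, only the original assumptions are needed, the marginal ones being placed on the transformed errors. For the intercept, and for general nondecreasing square integrable scores, we show that the published statement is false and prove it under a tail condition on the error density. The covariance of the intercept then needs a correction, which vanishes for centrally symmetric errors.

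**Keywords:** Asymptotic normality; Convexity; GR-estimators; R-estimators; Transformation-retransformation; Tyler's scatter matrix.

## 1 Introduction

Consider the multivariate linear model

$$Y_i=\beta_0+\mathcal B_1'x_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with responses in $\mathbb R^d$ and fixed regressors in $\mathbb R^p$. Least squares (LS) is inefficient when the errors have heavy tails, and rank methods are a standard alternative.

For $d=1$, Jurečková (1971) and Jaeckel (1972) introduced R estimators, and Heiler and Willers (1988) used convexity to weaken their design conditions. Sievers (1983) and Naranjo and Hettmansperger (1994) developed the weighted, or generalized rank (GR), estimators. Davis and McKean (1993) applied R estimation to each component of the response. Chakraborty and Chaudhuri (1996, 1997) improved on componentwise procedures by working in a data-driven coordinate system.

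Salman and McKean (2013) chose the coordinates by applying the scatter estimator of Tyler (1987) to the LS residuals. Their Theorems 4.2 and 4.4 give the limit laws of the resulting TRR and TRGR estimators. The proof draws on the theorem of Davis and McKean, which rests on contiguity and asymptotic linearity, on separate results for GR slopes and intercepts from Hettmansperger and McKean (2011), and on the convergence of Tyler's algorithm. It then substitutes the estimated transformation $\hat A$ for its limit by appealing to consistency. That step is a gap, because the vectors $\hat A\varepsilon_i$ are dependent.

In this paper we use the fact that the dispersion is convex *jointly* in the regression coefficient and in the row of the transformation. An expansion at each fixed point is therefore uniform on compact sets, and $\hat A$ may be substituted into it. The R, GR and median criteria are all built from the function $z\mapsto z_+$, so one elementary integral gives all three expansions. The rate of $\hat A$ comes from a trace inequality.

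Several ingredients are borrowed. The convexity method and its use for the median are those of Pollard (1991) and Hjort and Pollard (1993); see also Knight (1998). The formula for a sum of largest values is that of Rockafellar and Uryasev (2000). The link between ranks and quantile losses appears in Gutenbrunner and Jurečková (1992) and in Tu, Wu, Zhang and Zhou (2026), whose univariate limit theory uses contiguity. Our correction to the intercept is an effect of estimated parameters of the kind studied by Randles (1982).

Section 2 defines the estimators and Section 3 states the results. Section 4 shows that the published theorems cannot hold without some tail condition, or without the correction. The proofs are in the Appendix.

## 2 The TRR and TRGR Estimators

Put $c_i=x_i-\bar x$, and let $X_c$ have rows $c_i'$. Let $\varphi$ be nondecreasing on $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$, and put $a(k)=\varphi(k/(n+1))$. Let $b_{il}=b_{li}$ be positive weights that depend only on the design and are bounded uniformly in $n$. The weights adopted by Salman and McKean, in their (2.8), are at most 1. For $z\in\mathbb R^n$ define the convex functions

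$$D_R(z)=\sum_k a(k)z_{(k)},\qquad D_{GR}(z)=\frac{\sqrt3}{n}\sum_{i<l}b_{il}|z_i-z_l|,\qquad D_0(z)=\frac12\sum_i|z_i|.$$

For nonzero $z\in\mathbb R^d$ put $U(z)=zz'/|z|^2-I/d$.

1. **Transformation Step.** From the LS residuals $\hat\varepsilon_i$, find the upper triangular $\hat A$, with positive diagonal and $\hat A_{11}=1$, such that
$$\sum_iU(\hat A\hat\varepsilon_i)=0.\tag{2.1}$$
2. **Estimation Step.** For each $j$, let $z$ be the vector of $j$th components of the $\hat AY_i$. The slope $\hat\gamma$ minimizes $D(z-X_c\gamma)$, where $D=D_R$ for TRR and $D=D_{GR}$ for TRGR. The intercept is a median of the $z_i-x_i'\hat\gamma$.
3. **Retransformation Step.** Multiply the resulting $(p+1)\times d$ matrix on the right by $(\hat A')^{-1}$. This gives $\hat\beta_0'$ and $\hat{\mathcal B}_1$.

Any measurable choice of minimizers is allowed. Let $A$ be the solution of $\mathbb E\,U(A\varepsilon_1)=0$, normalized in the same way. By Tyler (1987), $A$ exists and is unique when the errors have a density, and so does $\hat A$ when $n>d(d-1)$ and any $d$ residuals are linearly independent. The latter holds almost surely once all leverages are below $1/d$.

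## 3 Theory

Let $e_i=A\varepsilon_i$, with generic copy $e$. Let $F_j$ be the distribution function of the $j$th component of $e$. The marginals must be those of the transformed errors, as they are in Corollary 4.1 of Salman and McKean. Their assumptions are as follows.

- **A1.** The errors are iid with a continuous joint density, mean zero and a positive definite covariance matrix.
- **A2.** Each $F_j$ has 0 as its only median, and has a differentiable density $f_j$ of finite Fisher information.
- **A3.** The design has full column rank.
- **A4.** $\max_i c_i'(X_c'X_c)^{-1}c_i\to0$.
- **A5.** The covariance matrix $S$ of $(\varphi(F_j(e_{1j})))_{j\le d}$ is positive definite.
- **A6.** $\bar x\to\nu$.
- **A7.** $n^{-1}X_c'X_c\to V$, a positive definite matrix.
- **A8.** $\mathbb E|\varepsilon_1|^{-1}<\infty$ if $d>1$.

We never use A5, and A8 follows from A1 because the density is bounded near 0. Put

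$$\varphi_{f_j}=-(f_j'/f_j)\circ F_j^{-1},\qquad \tau_j^{-1}=\int_0^1\varphi\,\varphi_{f_j},\qquad \tau_j^*=\frac1{2f_j(0)}.$$

As the original statement presupposes, $\tau_j$ and $\tau_j^*$ are finite. They form the diagonal matrices $T$ and $T^*$. Let $S^*$ be the covariance matrix of $(\operatorname{sgn}e_{1j})_{j\le d}$.

The tail conditions concern the density $g$ of $e$. Write it as $g_j(t,y)$, where $t$ is the $j$th coordinate and $y$ collects the others. For some fixed $\eta>0$, and each $j<d$, put

$$m_M(q)=\int_{|y|>M}|y|^2\sup_{|t-q|\le\eta}g_j(t,y)\,dy .$$

- **A9** (for the intercept). $m_M(0)\to0$ as $M\to\infty$; equivalently, $m_0(0)<\infty$.
- **A10** (for scores that are not Lipschitz). For large $M$ there are concave $\omega_M:[0,1]\to[0,\infty)$ with $m_M\le\omega_M\circ F_j$ and $\int\omega_M\,d\varphi\to0$.

A10 implies A9, and both are automatic if $d=1$ or the errors are bounded. For bounded $\varphi$ one can take $\omega_M$ constant, so $g(z)=O(|z|^{-d-2})$ suffices.

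For arbitrary $\varphi$ it suffices that $m_M\le o(1)\{F_j(1-F_j)\}^\alpha$ for some $\alpha\in(1/2,1)$, since $\{u(1-u)\}^\alpha$ has a square integrable derivative. This covers the normal, contaminated normal and elliptical Laplace laws. It also covers the $t$ law with $k>2$ degrees of freedom, for which $m_M(q)=O((|q|+M)^{1-k})$.

### 3.1 Consistency of $\hat A$

Let $\dot U(z)[v]$ be the derivative of $U$ at $z$ in the direction $v$, and put $\Lambda(K)=\mathbb E\,\dot U(e)[Ke]$.

**Theorem 3.1.** *Assume A1, A3, A4 and A7. Then $\Lambda$ is a bijection from the upper triangular matrices with $K_{11}=0$ onto the symmetric matrices of trace zero, and*

$$\sqrt n(\hat AA^{-1}-I)=n^{-1/2}\sum_i\kappa(e_i)+o_p(1),\qquad \kappa(z)=-\Lambda^{-1}\{U(z)-(\mathbb E\,\dot U(e))[z]\}.$$

For the slopes, and for symmetric errors, we need only the consequence $\hat A-A=O_p(n^{-1/2})$.

### 3.2 Asymptotic Normality of the TRR Estimator

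Under A9, for $j<d$, let $\mu_j=f_j(0)^{-1}\int y\,g_j(0,y)\,dy$. Its coordinates are $\mu_{jl}=\mathbb E(e_{1l}\mid e_{1j}=0)$. Define

$$\zeta_j(z)=\tau_j^*\operatorname{sgn}z_j+\sum_{l>j}\mu_{jl}\kappa_{jl}(z),\qquad \Omega=\operatorname{Cov}\zeta(e),\qquad \Psi=A^{-1}TST(A^{-1})'.$$

Below, vec stacks columns and $\otimes$ is the usual Kronecker product.

**Theorem 3.2.** *Assume A1–A8, and that either $\varphi$ is Lipschitz or A10 holds. Put $\Gamma=V^{-1}$.*

*(a) The TRR estimator satisfies $\sqrt n\operatorname{vec}(\hat{\mathcal B}_1-\mathcal B_1)\xrightarrow{\mathcal D}N(0,\Psi\otimes\Gamma)$.*

*(b) If A9 also holds, then*

$$\sqrt n\begin{pmatrix}\hat\beta_0-\beta_0\\ \operatorname{vec}(\hat{\mathcal B}_1-\mathcal B_1)\end{pmatrix}\xrightarrow{\mathcal D}N\left(0,\begin{pmatrix}A^{-1}\Omega(A^{-1})'+(\nu'\Gamma\nu)\Psi&-\Psi\otimes\nu'\Gamma\\-\Psi\otimes\Gamma\nu&\Psi\otimes\Gamma\end{pmatrix}\right).\tag{3.1}$$

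*If $\mu_{jl}=0$ for all $l>j$, in particular if the errors are centrally symmetric, then $\Omega=T^*S^*T^*$.*

With $\Omega=T^*S^*T^*$ this is the limit law in Theorem 4.2 of Salman and McKean, the off-diagonal blocks being signed as in their Theorem 4.4.

### 3.3 Asymptotic Normality of the TRGR Estimator

Put $\tilde c_i=n^{-1}\sum_lb_{il}(c_i-c_l)$. These vectors are the rows of the matrix $WX$ of Salman and McKean. Their conditions on the weights read as follows.

- **B1.** $n^{-2}\sum_{i<l}b_{il}(c_i-c_l)(c_i-c_l)'\to C$, a positive definite matrix.
- **B2.** $n^{-1}\sum_i\tilde c_i\tilde c_i'\to E$, a positive definite matrix.
- **B3.** $\max_i|\tilde c_i|=o(\sqrt n)$.

**Theorem 3.3.** *Assume A1–A4, A6, A7 and B1–B3, with bounded weights as in Section 2. Compute $T$ and $S$ from the Wilcoxon score $\varphi(u)=\sqrt3(2u-1)$, and put $\Gamma=C^{-1}EC^{-1}$. Then the TRGR estimator satisfies conclusion (a) of Theorem 3.2. Under A9 it also satisfies conclusion (b).*

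The factor 3 in their Theorem 4.4 is absorbed here in $S$.

## 4 Examples

In both examples $d=2$, $p=1$, $x_i=(-1)^i$, the true parameters are zero, and $A=I$. Thus it does not matter whether A2 refers to the original or the transformed errors. In both, $g$ is even in its first argument and $\mathbb E\,\dot U(e)=0$. Writing $u=e/|e|$, formula (A.4) below gives

$$\kappa_{12}(e)=-\frac{u_1u_2}{1/2-2\,\mathbb E\,u_1^2u_2^2}.\tag{4.1}$$

**Example 1 (A9 and A10 cannot be deleted).** Let $f_0$ be the standard normal density. For $k\ge1$ put $\delta_k=2^{-k}/100$ and $M_k=\exp(k/\delta_k)$. Choose an even $n_k$ with $h_k:=n_k^{-1/2}\le f_0(2M_k)$. Take $g_k(t,y)$ continuous and even in each variable, with $0\le g_k\le\delta_k/|y|$, such that

- $g_k=\delta_k/|y|$ when $2\le|y|\le M_k$ and $1\le|t|/(h_k|y|)\le4$;
- $g_k=0$ unless $1\le|y|\le2M_k$ and $1/2\le|t|/(h_k|y|)\le5$.

The first marginal of $g_k$ is at most $2\delta_k\log10$ and is supported in $[-1,1]$. The second is at most $10\delta_kh_k$ and is supported in $[-2M_k,2M_k]$. Their sum is at most $30\delta_kf_0$. Hence $G(t,y)=\sum_k\{g_k(t,y)+g_k(y,t)\}$ is continuous, with a continuous marginal $m\le f_0/2$. Put

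$$g(t,y)=G(t,y)+\Big(1+\int m\Big)f_0(t)f_0(y)-m(t)f_0(y)-f_0(t)m(y).$$

Then $g\ge G$ is a continuous density with standard normal marginals, invariant under sign changes and interchange of the coordinates. So A1–A8 hold for Wilcoxon and for sign scores.

Let $F^h$ be the distribution function of $e_{11}+he_{12}$, which is symmetric. For $2h_k\le h\le3h_k$ and $|t|\le h_k\sqrt{M_k}$, its density at $t$ is at least

$$\int_{\sqrt{M_k}\le|y|\le M_k}g_k(t-hy,y)\,dy=\delta_k\log M_k=k.\tag{4.2}$$

Take $n=n_k$ and $h=\hat A_{12}$. By Theorem 3.1 and (4.1), the event $\{2h_k\le h\le3h_k\}$ has a positive limiting probability. We argue on this event.

Half-planes form a Donsker class (Dudley, 1978). So in each group $x_i=\pm1$, the empirical distribution function of the first transformed component is uniformly within $O_p(n^{-1/2})$ of $F^h$. By (4.2), both group medians are $o_p(n^{-1/2})$. The sign-score slope is half their difference, so it too is $o_p(n^{-1/2})$.

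With Wilcoxon scores, the slope $\hat\gamma$ is $O_p(n^{-1/2})$ by Theorem 3.2(a). The empirical distribution function of the residuals is within $O_p(n^{-1/2})$ of the symmetric function $\{F^h(\cdot+\hat\gamma)+F^h(\cdot-\hat\gamma)\}/2$. By (4.2), the intercept is $o_p(n^{-1/2})$.

Retransformation changes these estimates by $O_p(n^{-1})$. Hence neither the sign-score slope nor the Wilcoxon intercept has a nondegenerate normal limit. The Wilcoxon estimator is the GR estimator with unit weights, so both published theorems fail.

**Example 2 (the correction in $\Omega$ is needed).** In polar coordinates let

$$g=g_0(r)\{1+\chi(r)P(\theta)\},\qquad g_0(r)=\frac{e^{-r^2/2}}{2\pi},\qquad P(\theta)=5\sin5\theta-7\sin7\theta.$$

Here $0\le\chi\le1/24$ is smooth, nonzero and compactly supported in $(0,\infty)$.

Since $P$ is orthogonal to trigonometric polynomials of degree at most 4, we have $\mathbb Ee=0$, $A=I$, $\mathbb E\,\dot U(e)=0$ and $\mathbb Eu_1^2u_2^2=1/8$. Both medians are zero, because $P(\pi-\theta)=P(\theta)$ and $\int_0^\pi P=0$. The density is smooth, positive and normal outside a compact set, so A1–A10 hold for Wilcoxon scores.

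Put $\delta=\int_0^\infty rg_0\chi\,dr>0$. As $P(\pi/2)=12$, we get $\mu_{12}=48\delta\tau_1^*$, and (4.1) gives $\kappa_{12}=-2\sin2\theta$. Thus

$$\zeta_1=\tau_1^*(\operatorname{sgn}\cos\theta-96\,\delta\sin2\theta),\qquad \mathbb E\{\operatorname{sgn}(\cos\theta)\sin2\theta\}=-4\delta\Big(\frac{10}{21}+\frac{14}{45}\Big)<0.$$

The asymptotic variance of the first intercept therefore exceeds the published value $(\tau_1^*)^2$.

## 5 Conclusion

Joint convexity reduces the theory of the TRR and TRGR estimators to moment calculations at a fixed parameter value. It proves the published limit law of the slopes, under the original assumptions, for Lipschitz scores and for bounded GR weights. The claims for the intercept and for general scores are false as published. They hold under A9 and A10, with $\Omega$ in place of $T^*S^*T^*$. These conditions cannot simply be omitted, but we do not claim that they are the weakest possible.

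## Appendix

### A.1 Preliminaries

Replacing $Y_i$ by $e_i$ replaces $\hat A$ by $\hat AA^{-1}$, and multiplies the matrix of estimation errors on the right by $A'$. We therefore assume that $A=I$ and $Y_i=e_i$. With $\sigma_i=1+|c_i|$, conditions A4 and A7 give

$$\sum_ic_i=0,\qquad \sum_i\sigma_i^2=O(n),\qquad \max_i\sigma_i=o(\sqrt n).\tag{A.1}$$

We write $\lesssim$ for an inequality up to a constant factor. We use two standard facts about random convex functions $\Phi_n$ on a Euclidean space (Pollard, 1991; Hjort and Pollard, 1993, Lemma 1 and Basic Corollary).

- **C1.** If $\Phi_n$ converges pointwise in probability to a finite nonrandom function, the convergence is uniform on compact sets in probability.
- **C2.** Suppose $\Phi_n(\gamma)=a_n-L_n'\gamma+\frac12\gamma'J\gamma+o_p(1)$ for each $\gamma$, with $J$ positive definite, $L_n=O_p(1)$, and $a_n$ any random variable. Then every minimizer is $J^{-1}L_n+o_p(1)$.

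### A.2 Consistency of $\hat A$

**Proof of Theorem 3.1.** Assume $d>1$, the other case being trivial. The function $U$ is bounded, smooth and homogeneous of degree zero. So, with $\varrho=|v|/|z|$ and the Frobenius norm,

$$\|U(z+v)-U(z)\|\lesssim\varrho,\qquad \|U(z+v)-U(z)-\dot U(z)[v]\|\lesssim\min(\varrho,\varrho^2).\tag{A.2}$$

The residuals are $\hat\varepsilon_i=e_i-\bar e-\hat B'c_i$, where $\bar e$ and the LS slope $\hat B$ are $O_p(n^{-1/2})$. By (A.1), (A.2) and A8,

$$n^{-1}\sum_i\|U(\hat\varepsilon_i)-U(e_i)\|=O_p(n^{-1/2}).$$

In particular $\bar U:=n^{-1}\sum_iU(\hat\varepsilon_i)=O_p(n^{-1/2})$.

*The rate.* Put $u_i=\hat\varepsilon_i/|\hat\varepsilon_i|$ and $G=d\,\hat A'\hat A/\operatorname{tr}(\hat A'\hat A)=I+H$, so that $\operatorname{tr}H=0$. Multiplying (2.1) by $\hat A\hat A'$ and taking the trace gives

$$n^{-1}\sum_i\frac{|Gu_i|^2}{u_i'Gu_i}=1.$$

Subtract $n^{-1}\sum_iu_i'Gu_i=1+\operatorname{tr}(H\bar U)$. For unit vectors $u$ we have $u'Gu\le d$ and $|Gu|^2-(u'Gu)^2=|Hu|^2-(u'Hu)^2\ge0$. Hence

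$$n^{-1}\sum_i\{|Hu_i|^2-(u_i'Hu_i)^2\}\le d\,\|H\|\,\|\bar U\|.\tag{A.3}$$

The left side is a quadratic form in $H$. Its coefficients converge in probability to those of $\mathbb E\{|Hu|^2-(u'Hu)^2\}$, where $u=e/|e|$. (Up to a factor this is the Hessian of Tyler's criterion; see Dümbgen, Pauly and Schweizer, 2015.) The limit vanishes only if $u$ is almost surely an eigenvector of $H$, which forces $H$ to be scalar. So the limit is positive definite on symmetric matrices of trace zero, and (A.3) gives $H=O_p(n^{-1/2})$. The Cholesky factor is smooth at $I$, so $K:=\sqrt n(\hat A-I)=O_p(1)$.

*The expansion.* Write $\hat A\hat\varepsilon_i=e_i+v_i$, with $v_i=n^{-1/2}Ke_i-\hat A(\bar e+\hat B'c_i)$. Uniformly in $i$,

$$|v_i|/|e_i|\le O_p(n^{-1/2})Z_i,\qquad Z_i=\sigma_i(1+|e_i|^{-1}).$$

Divide (2.1) by $\sqrt n$ and expand by (A.2). The remainder is $O_p(1)\,n^{-1}\sum_iZ_i\min(1,Z_i/\sqrt n)$, which is $o_p(1)$ by (A.1), A8 and dominated convergence. Also $n^{-1}\sum_ic_i\otimes\dot U(e_i)=o_p(1)$, by (A.1) and truncation of the integrable variable $\dot U(e)$. Therefore

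$$n^{-1/2}\sum_iU(e_i)+\Lambda(K)-(\mathbb E\,\dot U(e))[\sqrt n\,\bar e]=o_p(1).$$

Finally, for any $K$ and $H=K+K'$, differentiation gives

$$\Lambda(K)=H/d-\mathbb E\{(u'Hu)uu'\},\qquad \operatorname{tr}\{H\Lambda(K)\}=\mathbb E\{|Hu|^2-(u'Hu)^2\}.\tag{A.4}$$

If $\Lambda(K)=0$, then $H$ is scalar. For upper triangular $K$ with $K_{11}=0$, this forces $K=0$. The two spaces in the theorem have the same dimension, so $\Lambda$ is a bijection. ∎

### A.3 A Quadratic Approximation

Fix $j$, and drop it from $F_j,f_j,g_j,\tau_j,\tau_j^*,\mu_j$. Let $\xi_i=e_{ij}$, and let $y_i$ collect the other coordinates of $e_i$. For fixed $(h,\gamma,t)$ put

$$w_i=n^{-1/2}(h'y_i-\gamma'c_i-t).$$

When $j=d$ only $h=0$ is needed, and we hold $h$ at 0. Each criterion $D$ is almost surely differentiable at $\xi=(\xi_1,\dots,\xi_n)'$. Its remainder

$$N(w)=D(\xi+w)-D(\xi)-\nabla D(\xi)'w$$

is nonnegative and convex. In the GR case we may assume, by passing to subsequences, that $n^{-2}\sum_{i<l}b_{il}$ has a limit $\bar b$.

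**Proposition A.1.** *For each $(h,\gamma,t)$, in probability,*

$$N(w)\to Q(h)+\begin{cases}\gamma'V\gamma/(2\tau)&\text{for }D_R,\text{ under the hypotheses of Theorem 3.2},\\ \gamma'C\gamma/(2\tau)&\text{for }D_{GR},\text{ under those of Theorem 3.3},\\ \frac12f(0)\{(t-h'\mu)^2+\gamma'V\gamma\}&\text{for }D_0,\text{ under either set together with A9}.\end{cases}$$

*Here $Q$ is a finite nonrandom function, depending on the criterion.*

We first write the three remainders in terms of

$$\rho(x,v)=(x+v)_+-x_+-v1\{x>0\},\qquad 0\le\rho(x,v)\le|v|1\{|x|\le|v|\}.$$

Directly from the definitions,

$$N_0=\sum_i\rho(\xi_i,w_i),\qquad N_{GR}=\frac{2\sqrt3}n\sum_{i<l}b_{il}\,\rho(\xi_i-\xi_l,w_i-w_l).$$

Up to a linear term, $D_R(z)=\sum_{k<n}\{a(k+1)-a(k)\}\sum_{r>k}z_{(r)}$. Also $\sum_{r>k}z_{(r)}=\min_s\{\sum_i(z_i-s)_++(n-k)s\}$. Hence

$$N_R=\sum_{k<n}\{a(k+1)-a(k)\}N^k,\qquad N^k=\min_s\sum_i\rho(\xi_i-q,w_i-s),\tag{A.5}$$

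where $q$ is any point of $[\xi_{(k)},\xi_{(k+1)})$.

Let $q_{ik}$ be the $k$th smallest of the $\xi_l$, $l\ne i$. It is independent of $e_i$, and it is the endpoint of that interval farther from $\xi_i$. Taking $s=0$ and $q$ the midpoint gives

$$N^k(w)\le\sum_i|w_i|\,1\{|\xi_i-q_{ik}|\le2|w_i|\}.\tag{A.6}$$

These formulas hold for every $w\in\mathbb R^n$.

Now fix $M$, put $\bar y=y1\{|y|\le M\}$, and let $\bar w$ be $w$ with $\bar y_i$ in place of $y_i$. Then $|\bar w_i|\le r_i$, where $r_i$ is a constant multiple of $\sigma_i/\sqrt n$. So $\sum r_i^2=O(1)$ and $\max r_i\to0$.

Let $\mathbb E_q$ and $\operatorname{Var}_q$ refer to the law of $\bar y_1$ given $\xi_1=q$. Multiplied by $f(q)$, this law has density $g(q,y)$ on $\{|y|\le M\}$ and an atom at 0 of mass $f(q)-\int_{|y|\le M}g(q,y)\,dy$. Both are continuous in $q$. The identity

$$\int\rho(x,v)\chi(x)\,dx=v^2\int_0^1(1-s)\chi(-sv)\,ds$$

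therefore gives, as $(k_1,k_2)\to0$ in $\mathbb R^{d-1}\times\mathbb R$,

$$\mathbb E\,\rho(\xi_1-q,\;k_1'\bar y_1-k_2)=\tfrac12f(q)\,\mathbb E_q(k_1'\bar y-k_2)^2+o(|k_1|^2+k_2^2),\tag{A.7}$$

locally uniformly in $q$. Finite Fisher information makes $f$ bounded, so both sides are $O(|k_1|^2+k_2^2)$ uniformly in $q$.

Let $\mathcal G_n$ be the event $\max_k|F(\xi_{(k)})-k/n|\le n^{-1/4}$. By Kolmogorov's theorem, $P(\mathcal G_n)\to1$.

**Lemma A.2.** *Let $\hat q=q=0$, or let $\hat q=\xi_{(k)}$ and $q=F^{-1}(u)$, where $k/n\to u\in(0,1)$. Then, in mean square,*

$$1_{\mathcal G_n}\sum_i\rho(\xi_i-\hat q,\bar w_i)\to\tfrac12f(q)\{(t-\mathbb E_qh'\bar y)^2+\operatorname{Var}_q(h'\bar y)+\gamma'V\gamma\}.$$

**Proof.** If $\hat q=0$, the terms are independent. By (A.7) and $\sum c_i=0$, the mean of the sum has the stated limit. Its variance is at most $\max r_i$ times its mean.

If $\hat q=\xi_{(k)}$, condition on the index attaining it and on its value, with $|F(\hat q)-k/n|\le n^{-1/4}$. The term with that index is at most $\max r_i$. Of the other observations, a uniformly random set of $k-1$ are drawn independently given $\xi_i<\hat q$, and the rest given $\xi_i>\hat q$. Any two of them thus have joint density $\{1+o(1)\}\,g\otimes g$, uniformly.

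The terms are nonnegative, so the first two moments of their sum are those of the independent case at the point $\hat q$, up to factors $1+o(1)$. Finally, $\hat q$ approaches the set $\{F=u\}$. This is either $\{q\}$ or a compact interval on which $f=0$, and in both cases (A.7) gives the stated limit. ∎

**Proof of Proposition A.1.** Steps 1–3 find the limit of $N(\bar w)$, and Step 4 removes the truncation.

*Step 1: the median.* This is Lemma A.2 with $q=0$.

*Step 2: the GR criterion.* Apply (A.7) conditionally on $e_l$, with $q=\xi_l$, and use dominated convergence. With $r_{il}=r_i+r_l$ we get, uniformly in $i\ne l$,

$$\mathbb E\,\rho(\xi_i-\xi_l,\bar w_i-\bar w_l)=\frac1{2n}\int f(q)^2\big[\{\gamma'(c_i-c_l)\}^2+2\operatorname{Var}_q(h'\bar y)\big]dq+o(r_{il}^2).$$

For Wilcoxon scores $\tau^{-1}=2\sqrt3\int f^2$. So by B1,

$$\mathbb EN_{GR}(\bar w)\to\frac{\gamma'C\gamma}{2\tau}+2\sqrt3\,\bar b\int f(q)^2\operatorname{Var}_q(h'\bar y)\,dq.$$

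Disjoint pairs are independent and $f$ is bounded. Hence

$$\operatorname{Var}N_{GR}(\bar w)\lesssim n^{-2}\sum_{i,l}r_{il}^3+n^{-2}\sum_i\Big(\sum_lr_{il}^2\Big)^2\lesssim\max_ir_i^3+\sum_ir_i^4+n^{-1}\to0.$$

*Step 3: the R criterion.* For $\inf\varphi<\lambda<\sup\varphi$ put

$$k=k(\lambda)=\#\{r:a(r)\le\lambda\},\qquad u=u(\lambda)=\sup\{v:\varphi(v)\le\lambda\}.$$

With $N^0=N^n=0$, formula (A.5) reads $N_R=\int N^{k(\lambda)}d\lambda$. The map $\lambda\mapsto u$ carries Lebesgue measure to $d\varphi$, and $k/(n+1)\le u\le(k+1)/(n+1)$.

Fix $\lambda$, put $q=F^{-1}(u)$, and minimize over $t$ in Lemma A.2. This gives

$$1_{\mathcal G_n}N^k(\bar w)\to\tfrac12f(q)\{\operatorname{Var}_q(h'\bar y)+\gamma'V\gamma\}\quad\text{in }L^1.\tag{A.8}$$

Indeed, the left side lies between 0 and the expression in the lemma at $t=0$. That gives uniform integrability and settles the case $f(q)=0$. If $f(q)>0$, the minima converge in probability by C1 and C2.

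To integrate (A.8) we need a dominating function. For $1\le k<n$ we have $\mathbb EF(q_{ik})=k/n$, $k/n\le2u$ and $1-k/n\le2(1-u)$. So for every concave $\omega\ge0$ on $[0,1]$, Jensen's inequality gives

$$\mathbb E\,\omega(F(q_{ik}))\le\omega(k/n)\le2\omega(u).\tag{A.9}$$

Let $\ell$ be the nonincreasing rearrangement of $|\varphi_f|$, and take the concave function $\omega(u)=\int_0^{\min(u,1-u)}\ell$. Since $f(F^{-1}(u))=\int_u^1\varphi_f=-\int_0^u\varphi_f$, we have $f\le\omega\circ F$. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\int\omega\,d\varphi=\int_0^{1/2}\ell(v)\{\varphi(1-v)-\varphi(v)\}\,dv<\infty,\qquad \int f(F^{-1}(u))\,d\varphi(u)=\tau^{-1}.$$

Let $B_r$ be the set of $x$ such that $f(x)>4f(s)$ for some $s$ with $|s-x|\le r$. For $x\in B_r$,

$$\sqrt{f(x)}\le4r\cdot\frac1{2r}\int_{x-r}^{x+r}|(\sqrt f)'|.$$

As $r\downarrow0$, these moving averages converge in $L^2$ by A2, while $B_r\downarrow\emptyset$. Hence $P(\xi_1\in B_r)=o(r^2)$. So the event $\mathcal H_n=\mathcal G_n\cap\{\xi_i\notin B_{2r_i}\text{ for all }i\}$ has probability tending to 1. By (A.6) and (A.9),

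$$\begin{aligned}\mathbb E\{N^k(\bar w);\mathcal H_n\}&\le\sum_ir_i\,P\{|\xi_i-q_{ik}|\le2r_i,\ f(\xi_i)\le4f(q_{ik})\}\\&\le16\sum_ir_i^2\,\mathbb Ef(q_{ik})\le32\,\omega(u)\sum_ir_i^2.\end{aligned}$$

The convergence (A.8) persists with $\mathcal H_n$ in place of $\mathcal G_n$. Dominated convergence in $\lambda$ now yields, in probability,

$$N_R(\bar w)\to\frac{\gamma'V\gamma}{2\tau}+\frac12\int f(q)\operatorname{Var}_q(h'\bar y)\,d\varphi(u),\qquad q=F^{-1}(u).$$

*Step 4: removing the truncation.* Let $v=w-\bar w$, so that $v_i=n^{-1/2}h'y_i1\{|y_i|>M\}$. We claim that for every $h$ and $\delta>0$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}P\{N(v)>\delta\}=0.\tag{A.10}$$

For $D_{GR}$, and by (A.6) for $D_R$ with Lipschitz $\varphi$,

$$N(v)\lesssim n^{-1}\sum_{i\ne l}|v_i|1\{|\xi_i-\xi_l|\le2|v_i|\},$$

with a constant free of $M$. The right side has expectation at most $4\|f\|_\infty|h|^2\,\mathbb E(|y_1|^2;|y_1|>M)$, which tends to 0.

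In the remaining cases let $\mathcal E_n=\{\max_i|v_i|\le\eta/2\}$. Its probability tends to 1 because $\mathbb E|y_1|^2<\infty$. By the bound on $\rho$, and under A10 by (A.6) and (A.9),

$$\mathbb E\{N_0(v);\mathcal E_n\}\le2|h|^2m_M(0),\qquad \mathbb E\{N^k(v);\mathcal E_n\}\le4|h|^2\,\mathbb E\,m_M(q_{1k})\le8|h|^2\omega_M(u).$$

The first bound gives (A.10) for $D_0$ under A9. The second, integrated over $\lambda$, gives it for $D_R$ under A10.

Let $Q_M$ be the limit of $N(\bar w)$ found above. It is a quadratic form in $(h,\gamma,t)$, so $N(s\bar w)\to s^2Q_M$. For $0<s<1$, convexity gives

$$\frac{N(s\bar w)}s-\frac{1-s}sN\Big(\frac{-sv}{1-s}\Big)\le N(w)\le sN\Big(\frac{\bar w}s\Big)+(1-s)N\Big(\frac v{1-s}\Big).$$

Fix $0<\delta<1/2$. By (A.10), for each sufficiently large $M$ and then all large $n$,

$$P\{sQ_M-\delta\le N(w)\le Q_M/s+\delta\}>1-\delta.$$

Comparing two such values $M$ and $M'$ gives $sQ_{M'}-\delta\le Q_M/s+\delta$. Letting $s\uparrow1$ and $\delta\downarrow0$, we see that $Q_M$ has a finite limit and that $N(w)$ converges to it in probability. The limit has the stated form by Steps 1–3, since $\mathbb E_0\bar y\to\mu$ in the case of $D_0$. ∎

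### A.4 Asymptotic Normality of the TRR and TRGR Estimators

**Proof of Theorems 3.2 and 3.3.** Dividing each row of $\hat A$ by its diagonal entry does not change the final estimates. The $j$th transformed response is then $\xi_i+n^{-1/2}\hat h'y_i$. Up to $o_p(1)$, the vector $\hat h$ consists of the off-diagonal entries in row $j$ of $\sqrt n(\hat A-I)$. So $\hat h=O_p(1)$ by Theorem 3.1.

The remainder $N(w)$ is jointly convex in $(h,\gamma,t)$. By C1, we may therefore substitute any $O_p(1)$ random arguments in Proposition A.1.

*Slopes.* Put $h=\hat h$, $t=0$ and $L_n=n^{-1/2}\sum_ic_i\nabla_iD(\xi)$. For each $\gamma$,

$$D(\xi+w)=a_n-L_n'\gamma+\frac{\gamma'J\gamma}{2\tau}+o_p(1),$$

where $J=V$ for TRR, $J=C$ for TRGR, and $a_n$ does not involve $\gamma$. By C2, the slope satisfies $\sqrt n\,\hat\gamma=\tau J^{-1}L_n+o_p(1)$.

For TRR, $\nabla_iD(\xi)=a(R_i)$, where $R_i$ is the rank of $\xi_i$. We recall the projection argument of Hájek (1961). The differences $\Delta_i=a(R_i)-\varphi(F(\xi_i))$ are exchangeable and $\sum c_i=0$, so

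$$\mathbb E\Big|n^{-1/2}\sum_ic_i\Delta_i\Big|^2=(\mathbb E\Delta_1^2-\mathbb E\Delta_1\Delta_2)\,n^{-1}\sum_i|c_i|^2\lesssim\mathbb E\Delta_1^2.$$

Because $\varphi$ is monotone, $\Delta_1\to0$ almost surely and $\mathbb E\,a(R_1)^2=n^{-1}\sum_ka(k)^2\to\int\varphi^2$. Together these imply $\mathbb E\Delta_1^2\to0$. Thus $L_n=n^{-1/2}\sum_ic_i\varphi(F(\xi_i))+o_p(1)$.

For TRGR,

$$L_n=\sqrt3\,n^{-3/2}\sum_{i<l}b_{il}(c_i-c_l)\operatorname{sgn}(\xi_i-\xi_l).$$

The variables $\operatorname{sgn}(\xi_i-\xi_l)-2F(\xi_i)+2F(\xi_l)$, $i<l$, are bounded, centered and uncorrelated. Their contribution to $L_n$ has variance $O(n^{-1})$. Since $\sum\tilde c_i=0$, we get $L_n=n^{-1/2}\sum_i\tilde c_i\varphi(F(\xi_i))+o_p(1)$.

In both cases $L_n=O_p(1)$, as C2 requires.

*Intercept.* Let $\hat\alpha$ be the median of the residuals from the centered design. Then $\sqrt n\,\hat\alpha$ minimizes $D_0(\xi+w)$ over $t$, at $h=\hat h$ and $\gamma=\sqrt n\,\hat\gamma$. Under A9, and apart from terms free of $t$, this function equals

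$$-\frac t2\,n^{-1/2}\sum_i\operatorname{sgn}\xi_i+\frac12f(0)(t-\hat h'\mu)^2+o_p(1).$$

By C2 and Theorem 3.1,

$$\sqrt n\,\hat\alpha=\tau^*n^{-1/2}\sum_i\operatorname{sgn}\xi_i+\hat h'\mu+o_p(1)=n^{-1/2}\sum_i\zeta_j(e_i)+o_p(1).$$

*The joint limit.* The retransformation matrix tends to $I$ in probability. Let $\psi(z)$ have components $\tau_j\varphi(F_j(z_j))$. Put $p_i=V^{-1}c_i$ for TRR and $p_i=C^{-1}\tilde c_i$ for TRGR. We have shown that

$$\sqrt n\,\hat{\mathcal B}_1=n^{-1/2}\sum_ip_i\psi(e_i)'+o_p(1)$$

and, under A9, that

$$\sqrt n(\hat\beta_0+\hat{\mathcal B}_1'\bar x)=n^{-1/2}\sum_i\zeta(e_i)+o_p(1).$$

The vectors $\psi(e_i)$ and $\zeta(e_i)$ are centered and square integrable. Also $\max|p_i|=o(\sqrt n)$ and $n^{-1}\sum p_ip_i'\to\Gamma$. By Lindeberg's theorem the two sums are jointly asymptotically normal, with covariance matrices $TST\otimes\Gamma$ and $\Omega$. They are uncorrelated because $\sum p_i=0$.

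Solving for $\hat\beta_0$, using $\bar x\to\nu$, and undoing the reduction of Section A.1 gives (a) and (3.1). If the errors are centrally symmetric, then $g_j(0,y)$ is even in $y$, so every $\mu_j$ vanishes and $\Omega=T^*S^*T^*$. ∎
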